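\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}


\begin{document}
\title{Space-time finite element methods for parabolic optimal control problems
with interfaces that change topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-upwind space-time finite elements of degree $k$ for
$L_2$-regularized parabolic optimal control in $d\le3$ space dimensions. The
diffusion coefficient and the target are smooth on either side of a smooth
space-time interface, whose time slices change topology at nondegenerate critical
points. We construct exactly fitted, anisotropically graded simplicial meshes with
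$N$ elements on which the energy error is $O(N^{-k/(d+1)})$, for every fixed
degree, contrast and regularization parameter. Smoothness of the solution is
assumed only near the boundary of the space-time cylinder. Shape-regular meshes
face an order barrier: if an inclusion with a different coefficient appears or
vanishes, then, for generic targets and every fixed degree, their best
approximation error is at least $cN^{-1/2-1/d}$. For a space-time ball with
suitable coefficients, the exponent in the lower bound comes arbitrarily close to
$-1/2$. We also show that maximal $L_2$-regularity holds for these interfaces if
$d\ge2$, and that it can fail if $d=1$.\\[1em]
Keywords: Parabolic optimal control; Space-time finite elements; Moving
interfaces; Topological changes; Anisotropic meshes.
\end{abstract}

\section{Introduction}
We are concerned with the following tracking problem. Given a target
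$y_d\in L_2(Q)$ and a fixed parameter $\varrho>0$, minimize
\[
 J(y,u)=\frac12\|y-y_d\|_{L_2(Q)}^2+\frac\varrho2\|u\|_{L_2(Q)}^2
\]
over all controls $u\in L_2(Q)$, where the state $y=Su$ is the weak solution of
\begin{equation}\label{eq:state}
 \partial_ty+Ly=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma\cup\Sigma_0,\qquad
 Ly:=-\dv_x(\nu\nabla_xy).
\end{equation}
Here $\Omega\subset\R^d$, $d\in\{1,2,3\}$, is a bounded Lipschitz polytope,
$Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and
$\Sigma_t=\Omega\times\{t\}$. The unique minimizer is characterized \cite{Lions}
by $u=-p/\varrho$ and the reduced optimality system
\begin{equation}\label{eq:opt}
 \varrho(\partial_t+L)y+p=0,\qquad(-\partial_t+L)p=y-y_d,
\end{equation}
with $y=0$ on $\Sigma\cup\Sigma_0$ and $p=0$ on $\Sigma\cup\Sigma_T$.

The data may jump across a moving interface. For $\varphi\in C^\infty(\R^{d+1})$,
let $\Gamma=\overline Q\cap\{\varphi=0\}$ and $Q_\pm=Q\cap\{\pm\varphi>0\}$. We
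assume throughout:
\begin{itemize}
\item[(A)] $\Gamma\cap\overline\Sigma=\emptyset$, and the space-time gradient
$\nabla\varphi$ does not vanish on $\Gamma$. The \emph{critical points}, i.e., the
points of $\Gamma$ with $\nabla_x\varphi=0$, lie in $Q$, and $D_x^2\varphi$ is
nonsingular at each of them. Moreover, $\nu=\nu_\pm$ on $\{\pm\varphi>0\}$, where
$\nu_\pm\in C^\infty(\R^{d+1})$ and $0<\nu_1\le\nu_\pm\le\nu_2$.
\end{itemize}
There are finitely many critical points. At such a point an inclusion appears,
vanishes, merges or splits, or a hole opens or closes, and the normal velocity of
the interface is unbounded. We call $y_d$ \emph{piecewise smooth} if it coincides
on each of $Q_\pm$ with a function from $C^\infty(\R^{d+1})$.

Finite element methods on unstructured simplicial space-time meshes were analyzed
in \cite{St15,LNS} for \eqref{eq:state} and in \cite{LSTY} for \eqref{eq:opt}.
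Langer and Schafelner \cite{LS21} introduced a coercive time-upwind scheme for
\eqref{eq:opt}. They obtained the rate $h^k\simeq N^{-k/(d+1)}$, which we call the
\emph{full rate}, for $y,p\in H^{k+1}(Q)$. In their second experiment the target is
the characteristic function of a space-time ball, and no rate is given. A main
motivation for these methods is that a moving interface is a fixed surface in $Q$,
which a shape-regular, locally refined mesh can resolve \cite{LS20}. From this
point of view a change of topology looks harmless, since $\Gamma$ stays smooth.

Error analyses for moving interfaces, such as \cite{LR13}, assume a smooth motion
and a piecewise smooth solution. Olshanskii and Reusken proved well-posedness on
domains that change topology \cite{OR26}, and error bounds for an unfitted method
through some of these changes, provided that the solution is smooth \cite{OR25}.
Piecewise regularity is known where the interface is a graph in a spatial
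direction; see, e.g., \cite{DX}. This excludes the critical points. In
\cite{LS20,LS21}, maximal regularity, i.e., $\partial_ty,Ly\in L_2(Q)$, is inferred
from the bounded variation of $\nu(x,\cdot)$ for almost every $x$. However, the
theorem of Dier \cite{Dier} quoted there needs bounded variation of
$t\mapsto\nu(\cdot,t)\in L_\infty(\Omega)$, which fails as soon as a jump moves;
cf.\ \cite{DER}. For counterexamples to maximal regularity with other classes of
coefficients, see \cite{Kr,BMV,Ni}.

We show that the critical points act like corners, although $\Gamma$ is smooth,
and that their treatment requires anisotropic elements. There are two main
results, both new to the best of our knowledge.

First, the scheme of \cite{LS21} attains the full rate for every $k$ and all
piecewise smooth targets on fitted meshes that are graded parabolically towards the
critical points (Theorem~\ref{th:upper}). We construct such meshes for every
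interface satisfying (A). Regularity of the solution is assumed only near
$\partial Q$, and we verify this assumption for the second experiment of
\cite{LS21}.

Second, suppose that an inclusion appears or vanishes at a point where $\nu$ jumps.
Then, for all targets outside a proper closed subspace of $L_6(Q)$, no sequence of
uniformly shape-regular meshes gives a rate better than $N^{-1/2-1/d}$
(Theorem~\ref{th:birth}). This excludes the full rate for $k\ge4$, whatever the
scheme and the refinement strategy. For a space-time ball of low conductivity, the
bound becomes $N^{-1/2-\alpha/d}$ with an exponent $\alpha\in(0,1)$ that can be
arbitrarily small (Theorem~\ref{th:ball}).

As a by-product, maximal regularity holds under (A) if $d\ge2$
(Theorem~\ref{th:reg}). For $d=1$ it can fail, even though $\nu(x,\cdot)$ is
piecewise constant with at most two jumps (Theorem~\ref{th:ball}).

Several ideas are borrowed. Parabolic rescaling at points with a horizontal tangent
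plane was used for boundary value problems by Kondrat'ev \cite{Ko}, and similarity
variables with Gaussian weights are classical \cite{EK}. Mesh grading is the
standard remedy for elliptic corner singularities \cite{BKP}, and parabolically
scaled prismatic meshes are studied in \cite{SS}. Our curved elements use a variant
of Lehrenfeld's level set deformation \cite{Le}.

\section{Regularity of the Optimality System}
We write $\|\cdot\|_D$ for the $L_2(D)$ norm, and set
\[
 \delta_s(x,t)=(sx,s^2t),\qquad|(x,t)|_*=\max\{|x|,|t|^{1/2}\},\qquad
 Z_s=\{z:|z|_*<s\}.
\]
Let $r(z)$ be the minimum of $1$ and the $|\cdot|_*$-distance from $z$ to the
critical points. Whenever we work near one critical point, we shift it to the
origin. Then $\partial_t\varphi(0)\ne0$ and, as $s\to0$,
\begin{equation}\label{eq:phis}
 \varphi_s:=s^{-2}\varphi\circ\delta_s\ \longrightarrow\
 t\,\partial_t\varphi(0)+\tfrac12x^\top D_x^2\varphi(0)\,x
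 \qquad\text{in }C^\infty_{\rm loc}(\R^{d+1}).
\end{equation}
We use three classical facts on weak solutions of $\partial_tv+Lv=f$ for $d\le3$,
as well as their time reversals; see
\cite[Chapter~III, \S\S\,2, 7, 8, 10, 11]{LSU}. In $L_q(L_2)$, the first exponent
refers to time.
\begin{itemize}
\item[(K1)] $\|Sf\|_{L_\infty(L_2)}+\|\nabla_xSf\|_Q\le C\|f\|_{L_1(L_2)}$ and
$\|Sf\|_{L_\infty(Q)}\le C\|f\|_{L_6(L_2)}$.
\item[(K2)] There are $\alpha_0\in(0,1)$ and $C$, depending only on $d,\nu_1,\nu_2$,
such that solutions in $Z_2$ satisfy
$\osc_{Z_s}v\le Cs^{\alpha_0}(\|v\|_{Z_2}+\|f\|_{L_6(L_2)})$ for $s\le1$.
\item[(K3)] If $\nu$ is smooth in $Z_2\cap\{t\le0\}$, then $\nabla_xv$ is continuous
on $Z_1\cap\{t\le0\}$ and bounded there by $C(\|v\|_{Z_2}+\|f\|_{L_6(Z_2)})$.
\end{itemize}
Away from the critical points we need the following standard estimates. We include
the proof because their uniformity is essential. The $C^m_\pm$ norm is the larger of
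the $C^m$ norms on the two sides of the interface.

\begin{lemma}\label{lem:local}
Let $D'\Subset D\subset\R^{d+1}$ be bounded open sets, and let
$|\nabla_x\varphi|\ge c_0>0$ on $D\cap\{\varphi=0\}$.
\begin{itemize}
\item[(a)] Weak solutions of $\pm\partial_tv+Lv=f$ in $D$ satisfy
$\|\partial_tv\|_{D'}\le C(\|f\|_D+\|\nabla_xv\|_D)$.
\item[(b)] Let $\partial_tv+Lv=c_1w+f_1$ and $-\partial_tw+Lw=c_2v+f_2$ in $D$, with
constants $c_1,c_2$. For every $m$ there is $m'$ such that
\[
 \|(v,w)\|_{C^m_\pm(D')}\le C\bigl(\|(v,w)\|_D+\|(f_1,f_2)\|_{C^{m'}_\pm(D)}\bigr).
\]
\end{itemize}
The constants depend only on $D,D',c_0,\nu_1,m$ and on bounds for $c_1,c_2$ and for
finitely many derivatives of $\varphi$ and $\nu_\pm$.
\end{lemma}

\begin{proof}
Locally, after a spatial rotation, the interface is absent or is a graph
$x_d=g(x_1,\dots,x_{d-1},t)$. The shear $x_d\mapsto x_d-g$ leads to equations of the
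form
\begin{equation}\label{eq:flat}
 \pm\partial_tv-\dv_x(A\nabla_xv+G)+b\cdot\nabla_xv=F,
\end{equation}
initially with $G=0$. The matrix $A$ is symmetric and uniformly positive definite,
and $A,b$ are smooth on either side of $x_d=0$. With $L_2$ norms over a smaller set
on the left, solutions of \eqref{eq:flat} satisfy
\begin{align}
 \|\nabla_xv\|&\le C(\|v\|+\|F\|+\|G\|),\label{eq:E1}\\
 \|\partial_tv\|&\le C(\|\nabla_xv\|+\|F\|+\|G\|+\|\partial_tG\|).\label{eq:E2}
\end{align}
The first is Caccioppoli's inequality. For the second, let the subscript $\epsilon$
denote mollification in $t$, and write
$(A\nabla_xv+G)_\epsilon=A\nabla_xv_\epsilon+G^\epsilon$. Since $A$ is Lipschitz in
$t$, Friedrichs' commutator lemma bounds $G^\epsilon$ and $\partial_tG^\epsilon$ in
$L_2$ by the right-hand side of \eqref{eq:E2}. Test the mollified equation with
$\pm\chi^2\partial_tv_\epsilon$, where $\chi$ is a cut-off function. The only term
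with second derivatives is
\[
 \int\chi^2(A\nabla_xv_\epsilon+G^\epsilon)\cdot\partial_t\nabla_xv_\epsilon
 =-\int\Bigl(\tfrac12\partial_t(\chi^2A)\nabla_xv_\epsilon
 +\partial_t(\chi^2G^\epsilon)\Bigr)\cdot\nabla_xv_\epsilon .
\]
Young's inequality for the other terms and $\epsilon\to0$ give \eqref{eq:E2}, and
hence (a).

For (b), call derivatives in $x_1,\dots,x_{d-1},t$ tangential. Suppose that the
tangential derivatives of $v,w,\nabla_xv,\nabla_xw$ up to order $n$ are controlled
locally in $L_2$. For $n=0$ this is \eqref{eq:E1}. A tangential derivative of order
$n$ of $v$ or $w$ solves \eqref{eq:flat}, where $F$ and $G$ contain tangential
derivatives of the gradients only up to order $n-1$. So \eqref{eq:E2} controls its
time derivative, and thus all tangential derivatives of $v,w$ of order $n+1$ are
controlled. Applying \eqref{eq:E1} to tangential difference quotients completes the
induction step. On either side of $x_d=0$, the equations can be solved for
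$\partial_d^2v$ and $\partial_d^2w$, which gives all other derivatives recursively.
Sobolev's embedding yields (b).
\end{proof}

The origin is the only critical point on the zero set of the limit in
\eqref{eq:phis}. Hence there is $s_0>0$ such that Lemma~\ref{lem:local} applies to
$\varphi_s$ and $\nu\circ\delta_s$, uniformly in $0<s\le s_0$, with
$D=Z_2\setminus\overline Z_{1/4}$ and $D'\supset\overline Z_1\setminus Z_{1/2}$. We
choose $s_0<1/2$ so small that the sets $Z_{2s_0}$ around the critical points are
disjoint and compactly contained in $Q$.

Let $y_d$ be piecewise smooth. By (K1), $y$ and $p$ are bounded. By (K2), the
functions $v=y\circ\delta_s-y(0)$ and $w=p\circ\delta_s-p(0)$ are $O(s^{\alpha_0})$
on $Z_2$. They solve the system of Lemma~\ref{lem:local}(b), with the coefficient
$\nu\circ\delta_s$ and the right-hand sides $-s^2\varrho^{-1}(w+p(0))$ and
$s^2(v+y(0)-y_d\circ\delta_s)$. Therefore all their piecewise derivatives are
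$O(s^{\alpha_0})$ on $D'$. Scaling back, we obtain, for all $i,j\ge0$,
\begin{equation}\label{eq:weighted}
 |D_x^i\partial_t^j(y-y(0))|+|D_x^i\partial_t^j(p-p(0))|\le C_{ij}\,r^{\alpha_0-i-2j}
 \qquad\text{in }Z_{s_0}\setminus\Gamma .
\end{equation}

Next, let $d\ge2$, $f\in L_2(Q)$ and $v=Sf$. Put $s_j=2^{-j}s_0$,
$R_j=Z_{s_j}\setminus Z_{s_{j+1}}$ for $j\ge0$, and $R_{-1}=Q\setminus Z_{s_0}$.
Lemma~\ref{lem:local}(a) and scaling give
\begin{equation}\label{eq:shell}
 \|\partial_tv\|_{R_j}\le C\bigl(\|f\|_{R_{j-1}\cup R_j\cup R_{j+1}}
 +s_j^{-1}\|\nabla_xv\|_{Z_{s_{j-1}}}\bigr),\qquad j\ge1 .
\end{equation}
We split $v=\sum_{i\ge-1}v_i$ with $v_i=S(f1_{R_i})$. Since $R_i$ has temporal extent
$O(s_i^2)$, (K1) yields
\begin{equation}\label{eq:vi}
 \|v_i\|_{L_\infty(L_2)}+\|\nabla_xv_i\|_Q\le Cs_i\|f\|_{R_i}.
\end{equation}
In $Z_{s_{i+1}}$, the function $v_i$ solves the homogeneous equation. For $j\ge i+3$,
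Caccioppoli's inequality, (K2) and \eqref{eq:vi} thus imply
\[
 s_j^{-1}\|\nabla_xv_i\|_{Z_{s_j}}\le Cs_j^{d/2-1}\osc_{Z_{s_{j-1}}}v_i
 \le C(s_j/s_i)^{d/2-1+\alpha_0}\|f\|_{R_i}.
\]
For $j\le i+2$ we use \eqref{eq:vi} directly. As $d\ge2$, we get
$s_j^{-1}\|\nabla_xv\|_{Z_{s_j}}\le C\sum_i2^{-\alpha_0|i-j|}\|f\|_{R_i}$. Young's
convolution inequality and \eqref{eq:shell} now give
$\sum_{j\ge1}\|\partial_tv\|_{R_j}^2\le C\|f\|_Q^2$.

The rest of $\overline Q$ is covered by finitely many local estimates. Near
$\Sigma_0$ and $\Sigma_T$, we extend $f$ by zero, continue $v$ as a solution, and use
Lemma~\ref{lem:local}(a). Near $\overline\Sigma$ there is no interface, and the proof
of \eqref{eq:E2} allows $\chi\neq0$ on $\Sigma$, because $\partial_tv_\epsilon$
vanishes there. Finally, $\partial_tv\in L_2(0,T;H^{-1}(\Omega))$ has no part
concentrated at the critical times. We have proved the following theorem.

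\begin{theorem}\label{th:reg}
Assume (A). If $y_d$ is piecewise smooth, then $y$ and $p$ are continuous in $Q$,
they are smooth up to $\Gamma\cap Q$ from either side except at the critical points,
and \eqref{eq:weighted} holds at each critical point. If $d\in\{2,3\}$, then
\[
 \|\partial_tSf\|_Q+\|LSf\|_Q\le C\|f\|_Q\qquad\forall f\in L_2(Q),
\]
and the same holds for the backward equation.
\end{theorem}

\section{Space-Time Finite Element Discretization}
By a triangulation we mean the image of a conforming decomposition of $\overline Q$
into straight simplices under a homeomorphism of $\overline Q$ that preserves
$\overline\Sigma$, $\overline\Sigma_0$, $\overline\Sigma_T$ and is a diffeomorphism
on each simplex. Its elements are the closed sets $K=x_K(\hat K)$. Here $\hat K$ is a
reference simplex of diameter one, and $x_K$ is an affine map followed by that
homeomorphism. The number of elements is $N$.

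Let $\gamma\ge1$. We call a family $(\T_h)$ of triangulations \emph{$\gamma$-graded}
if every $K\in\T_h$ lies in $\overline Q_+$ or in $\overline Q_-$, and if there are
numbers $r_K\in[h^\gamma,1]$ such that, with $\varepsilon_K=hr_K^{-1/\gamma}$ and
$F_K=\delta_{1/r_K}\circ x_K$,
\begin{equation}\label{eq:graded}
 r_K\simeq\max\{r,h^\gamma\}\ \text{ on }K,\qquad
 |(DF_K)^{-1}|\le C\varepsilon_K^{-1},\qquad
 |D^jF_K|\le C_j\varepsilon_K^j\quad(j\ge1),
\end{equation}
uniformly in $K$ and $h$. Thus $K$ has size $\varepsilon_Kr_K\le h$ in space and
$\varepsilon_Kr_K^2$ in time. The mesh is quasi-uniform away from the critical
points, and its smallest elements have size $h^\gamma$ in space and $h^{2\gamma}$ in
time. From $|K|\simeq\varepsilon_K^{d+1}r_K^{d+2}$ we get
\begin{equation}\label{eq:N}
 N\le Ch^{-d-1}\int_Qr^{(d+1)/\gamma-d-2}\,\mathrm dQ\le Ch^{-d-1}.
\end{equation}

\begin{lemma}\label{lem:mesh}
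Under (A), a $\gamma$-graded family $(\T_h)_{0<h\le h_0}$ exists for every
$\gamma\ge1$.
\end{lemma}

\begin{proof}
We pull $\Gamma$ back by a grading map, fit a quasi-uniform mesh to the result, and
map this mesh forward. A large number $M$ is fixed in Step~3. Until then, the
constants do not depend on $M$ or $h$.

\emph{Step 1: the grading map.} Choose disjoint closed Euclidean balls in $Q$ of
radius $\rho\le1$ around the critical points, on which $\partial_t\varphi\ne0$. Let
$m_*$ be smooth and nondecreasing, with $m_*(s)=s$ for $s\le\rho/4$ and $m_*(s)=1$
for $s\ge\rho/2$. For $Mh\le\rho/4$, define in each ball
\[
 m(\zeta)=m_*\bigl((|\zeta|^2+M^2h^2)^{1/2}\bigr),\qquad
 \Phi(\zeta)=\delta_{m(\zeta)^\gamma}\bigl(\zeta/m(\zeta)\bigr).
\]
Elsewhere let $m=1$ and $\Phi={\rm id}$. Then $Mh\le m\le1$ and
$|D^jm|\le C_jm^{1-j}$. In the balls, $|\zeta|\le Cm$ and
\[
 D\Phi=m^{-1}\delta_{m^\gamma}\bigl(I+m^{-1}\Lambda\zeta\,\nabla m^\top\bigr),\qquad
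 \Lambda={\rm diag}(\gamma-1,\dots,\gamma-1,2\gamma-1).
\]
The last factor is bounded. Its determinant is at least one, because $\nabla m$ is a
nonnegative multiple of $\zeta$. So $\Phi$ is a proper local diffeomorphism of
$\R^{d+1}$, hence a global one, and it preserves each ball. Fix $\zeta_0$ and put
$m_0=m(\zeta_0)$, $r_0=m_0^\gamma$. For $|\zeta-\zeta_0|\le cm_0$, the map
$\tilde\Phi=\delta_{1/r_0}\circ\Phi=\delta_{(m/m_0)^\gamma}(\zeta/m)$ satisfies
\begin{equation}\label{eq:Phi}
 |D^j\tilde\Phi|\le C_jm_0^{-j}\quad(j\ge0),\qquad|(D\tilde\Phi)^{-1}|\le Cm_0 .
\end{equation}
The preimage of $\Gamma$ is the zero set of $\psi=m^{1-2\gamma}\varphi\circ\Phi$. In
the balls, $\psi=m(m/m_0)^{-2\gamma}\varphi_{r_0}\circ\tilde\Phi$ and
$|(\partial_t\varphi_{r_0})\circ\tilde\Phi|\ge c$. By \eqref{eq:phis} and
\eqref{eq:Phi}, there is $c_1>0$ such that, on $\overline Q$,
\[
 |D^j\psi|\le C_jm^{1-j},\qquad\text{and}\qquad|\nabla\psi|\ge c\
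 \text{ where }|\psi|\le2c_1m .
\]
After decreasing $c_1$, the set $\{|\psi|\le2c_1m\}$ avoids $\overline\Sigma$, and
$|\nabla_x\psi|\ge c$ on its part outside the balls. Let
$W=(\nabla_x\psi,\vartheta(t)\partial_t\psi)$, where the cut-off function
$\vartheta\ge0$ equals one on the balls and vanishes near $\Sigma_0$ and $\Sigma_T$.
Let $X=\chi(\psi/m)W/(W\cdot\nabla\psi)$, where $\chi\in C_0^\infty(-2c_1,2c_1)$
equals one on $[-c_1,c_1]$. Then $|D^jX|\le C_jm^{-j}$, and $X\cdot\nabla\psi=1$ where
$|\psi|\le c_1m$. The flow $X^s$ of $X$ preserves $\Sigma_0$ and $\Sigma_T$, and it is
the identity near $\overline\Sigma$.

\emph{Step 2: a straight mesh.} Take a quasi-uniform straight triangulation of
$\overline Q$ of size $h$. Move every vertex with $|\psi|<c_2h$ by $X^{2c_2h}$. For a
small fixed $c_2>0$ and large $M$, the triangulation stays quasi-uniform, and now
$|\psi|\ge c_2h$ at all vertices. Let $\psi_h$ be the piecewise linear interpolant of
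$\psi$. Cut the simplices along $\{\psi_h=0\}$, and take the barycentric subdivision
of the resulting polytopal complex. On a cut simplex, the vertex values of $|\psi|/h$
lie in a fixed compact subset of $(0,\infty)$. For each sign pattern, the new
simplices are nondegenerate and depend continuously on these values. Hence the new
triangulation is quasi-uniform. We denote its affine element maps by $A_K$. On each
of its simplices, $\psi_h$ has one sign.

\emph{Step 3: fitting.} On each simplex, $e=\psi_h-\psi$ satisfies $|e|\le Ch^2/m$,
$|De|\le Ch/m$ and $|D^je|\le C_jm^{1-j}$ for $j\ge2$. The continuous map
$\Theta(\zeta)=X^{e(\zeta)}(\zeta)$ therefore satisfies, simplex by simplex,
\[
 |\Theta-{\rm id}|\le Cm/M^2,\qquad|D\Theta-I|\le C/M,\qquad
 |D^j\Theta|\le C_jm^{1-j}\quad(j\ge1).
\]
For large $M$, the map $\Theta-{\rm id}$, extended by zero to $\R^d\times[0,T]$, has
Lipschitz constant at most $1/2$, and it has no time component on the bottom and the
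top. So $\Theta$ is a homeomorphism of $\overline Q$ preserving the three boundary
parts. Where $|\psi|\le c_1m/2$, we have $\psi\circ\Theta=\psi+e=\psi_h$. Elsewhere
$\psi\circ\Theta$ and $\psi_h$ differ from $\psi$ by at most $Cm/M^2$, so they have
the same sign if $M$ is large. We fix such an $M$.

The maps $x_K=\Phi\circ\Theta\circ A_K$ then define a triangulation fitted to
$\Gamma$. Put $r_K=m(\zeta_0)^\gamma$ for some $\zeta_0\in A_K(\hat K)$, so that
$\varepsilon_K=h/m(\zeta_0)$. The bounds on $F_K$ in \eqref{eq:graded} follow from
\eqref{eq:Phi} and the chain rule. Finally, in the balls
$|\Phi(\zeta)|_*=m^\gamma|\zeta/m|_*$, where $m\simeq|\zeta|$ for $|\zeta|\ge h$ and
$m\simeq h$ otherwise. This gives the first relation in \eqref{eq:graded}.
\end{proof}

For a triangulation $\T$ and $k\ge1$, let
\[
 V(\T)=\{v\in C(\overline Q):\ v\circ x_K\in\mathbb P_k(\hat K)\ \ \forall K\in\T,\ \
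 v=0\text{ on }\Sigma\}.
\]
Let $Y_{0h}$ and $P_{Th}$ consist of the functions in $V(\T_h)$ that vanish on
$\Sigma_0$ and on $\Sigma_T$, respectively. The scheme of \cite{LS21}, written with
elementwise parameters $\lambda_K\ge0$, seeks $(y_h,p_h)\in Y_{0h}\times P_{Th}$ with
\begin{equation}\label{eq:fem}
 a_h(y_h,p_h;v_h,q_h)=-\sum_K\int_Ky_d\,(q_h-\lambda_K\partial_tq_h)
 \qquad\forall(v_h,q_h)\in Y_{0h}\times P_{Th},
\end{equation}
where
\begin{align*}
 a_h(y,p;v,q)={}&\int_Q\bigl[\varrho(\partial_ty\,v+\nu\nabla_xy\cdot\nabla_xv)+pv
 -\partial_tp\,q+\nu\nabla_xp\cdot\nabla_xq-yq\bigr]\\
 &+\sum_K\lambda_K\int_K\bigl[(\varrho(\partial_t+L)y+p)\,\partial_tv
 -((-\partial_t+L)p-y)\,\partial_tq\bigr].
\end{align*}
The discrete control is $u_h=-p_h/\varrho$. The restriction on the stabilization
parameter in \cite{LS21} now takes the form
\begin{equation}\label{eq:lambda}
 \lambda_K\le C(\varepsilon_Kr_K)^2,\qquad
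 \lambda_K\|Lv_h\|_K^2\le\|\nu^{1/2}\nabla_xv_h\|_K^2\quad\forall v_h\in V(\T_h).
\end{equation}
Positive parameters with \eqref{eq:lambda} exist, since $\nabla_xv_h=0$ on $K$
implies $Lv_h=0$ on $K$. One common value, as in \cite{LS21}, is allowed. So is
$\lambda_K=0$, which gives the scheme of \cite{LSTY}.

\section{Discretization Error Estimates}
Let $y_d$ be piecewise smooth, and let $(\T_h)$ be $\gamma$-graded with
\begin{equation}\label{eq:gamma}
 \gamma\ge\max\{1,2k/d\}\quad\text{if }d\in\{2,3\},\qquad
 \gamma>k/\alpha_0\quad\text{if }d=1 .
\end{equation}
For $d\ge2$ this choice is independent of $\nu$. Singularities at the outer boundary
are a separate matter, and we exclude them by the following assumption.
\begin{itemize}
\item[(B)] Near $\partial Q$, the restrictions of $y$ and $p$ to $Q_\pm$ belong to
$H^{k+1}$, and to $W^2_3$ if $k=1$ and $d=3$.
\end{itemize}
Assumption (B) holds for all $k$ if $\Omega$ is a box, $\Gamma\subset Q$, and $\nu$
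is constant and $y_d=0$ near $\partial Q$. Indeed, odd reflection in the lateral
faces gives a solution of a homogeneous system with constant coefficients. The energy
estimate \eqref{eq:E1} applies to its spatial difference quotients up to $t=0$ and
$t=T$, because each boundary term either vanishes or has the favorable sign. By
induction all spatial derivatives are in $L_2$ near $\partial Q$, and the equations
give the time derivatives.

As in \cite{LS21}, we use the norm
\begin{align*}
 \|(v,q)\|_h^2={}&\varrho\Bigl(\|v(\cdot,T)\|_\Omega^2+\|\nu^{1/2}\nabla_xv\|_Q^2
 +\sum_K\lambda_K\|\partial_tv\|_K^2\Bigr)\\
 &+\|q(\cdot,0)\|_\Omega^2+\|\nu^{1/2}\nabla_xq\|_Q^2
 +\sum_K\lambda_K\|\partial_tq\|_K^2 .
\end{align*}
Integration in time, Young's inequality and \eqref{eq:lambda} give, on
$Y_{0h}\times P_{Th}$ and for small $h$,
\begin{equation}\label{eq:coercive}
 a_h(v_h,q_h;v_h,q_h)\ge\tfrac12\|(v_h,q_h)\|_h^2
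 +\sum_K\lambda_K\int_K\partial_t(v_hq_h)\ge\tfrac14\|(v_h,q_h)\|_h^2 .
\end{equation}
In the last step, $\lambda_K\le Ch^2$ and the Friedrichs inequality bound the sum by
$Ch\|(v_h,q_h)\|_h^2$. Hence \eqref{eq:fem} has a unique solution. By
\eqref{eq:weighted} and (B), $\partial_ty$ and $\partial_tp$ are integrable, also for
$d=1$, and \eqref{eq:opt} holds pointwise inside each element. Thus $(y,p)$ satisfies
\eqref{eq:fem} as well, which gives Galerkin orthogonality.

Let $I_h$ be the nodal interpolation operator, and put $\eta_y=y-I_hy$ and
$\eta_p=p-I_hp$. We treat $\eta_y$. The estimates for $\eta_p$ are the same, with
$-\partial_t+L$ in place of $\partial_t+L$. There are three kinds of elements.

The elements that are not contained in one of the sets $Z_{s_0}$ have $r_K\simeq1$.
By Theorem~\ref{th:reg}, (B) and the interpolation estimates for curved elements
\cite{CR}, the sum of $\|\eta_y\|_{H^1(K)}^2+h^2\|\eta_y\|_{H^2(K)}^2$ over these
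elements is at most $Ch^{2k}$.

Next, let $K\subset Z_{s_0}$ with $r\ge h^\gamma$ on $K$. Then $r\simeq r_K$ on $K$.
By \eqref{eq:weighted}, the derivatives of positive order of $y\circ\delta_{r_K}$ are
$O(r_K^{\alpha_0})$ on $F_K(\hat K)$. The chain rule and \eqref{eq:graded} give
$|D^{k+1}(y\circ x_K)|\le C\varepsilon_K^{k+1}r_K^{\alpha_0}$. Interpolating on
$\hat K$ and transforming by $F_K$, we obtain
$|D^j(\eta_y\circ\delta_{r_K})|\le C\varepsilon_K^{k+1-j}r_K^{\alpha_0}$ for $j\le2$.
Consequently, on $K$,
\begin{equation}\label{eq:pointwise}
 |\eta_y|+|\nabla_x\eta_y|+r|\partial_t\eta_y|
 +\varepsilon_Kr_K|(\partial_t+L)\eta_y|
 \le C\varepsilon_K^kr^{\alpha_0-1}\le Ch^kr^{\alpha_0-1-k/\gamma}.
\end{equation}

On the remaining elements, $r_K\simeq h^\gamma$, $\varepsilon_K\simeq1$ and
$r\le Cr_K$. Since $|y-y(0)|\le Cr_K^{\alpha_0}$ on $K$, the function
$(I_hy-y(0))\circ\delta_{r_K}$ and its first two derivatives are
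$O(r_K^{\alpha_0})$. We estimate $y-y(0)$ and $I_hy-y(0)$ separately, using
\eqref{eq:weighted}, $\alpha_0<1$, and the boundedness of
$(\partial_t+L)y=-p/\varrho$. This gives \eqref{eq:pointwise} again.

A power $r^\beta$ lies in $L_2(Q)$ if $\beta>-1-d/2$. By \eqref{eq:gamma}, we can
choose $\kappa>0$ with
\[
 1+k/\gamma-d/2-\alpha_0<\kappa<\min\{1,d/2\}.
\]
Then $r^{\kappa+\alpha_0-2-k/\gamma}\in L_2(Q)$. Collecting all elements, we find
\begin{equation}\label{eq:interp}
 \|\eta_y\|_Q^2+\|\nabla_x\eta_y\|_Q^2+\|r^\kappa\partial_t\eta_y\|_Q^2
 +\sum_K\lambda_K\|(\partial_t+L)\eta_y\|_K^2\le Ch^{2k}.
\end{equation}
Since $\kappa<\min\{1,d/2\}$, the H\"older and Sobolev inequalities give
$\||x|^{-\kappa}w\|_\Omega\le C\|\nabla_xw\|_\Omega$ for $w\in H^1_0(\Omega)$. Hence
$\|r^{-\kappa}v_h\|_Q\le C\|\nabla_xv_h\|_Q$, and
\[
 \Bigl|\int_Q\partial_t\eta_y\,v_h\Bigr|
 \le\|r^\kappa\partial_t\eta_y\|_Q\,\|r^{-\kappa}v_h\|_Q\le Ch^k\|\nabla_xv_h\|_Q .
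\]
The term with $\partial_t\eta_p\,q_h$ is treated alike. All other terms of $a_h$ are
bounded by \eqref{eq:interp} and the Cauchy and Friedrichs inequalities. Thus
\[
 |a_h(\eta_y,\eta_p;v_h,q_h)|\le Ch^k\|(v_h,q_h)\|_h
 \qquad\forall(v_h,q_h)\in Y_{0h}\times P_{Th}.
\]
Galerkin orthogonality and \eqref{eq:coercive} imply
$\|(I_hy-y_h,I_hp-p_h)\|_h\le Ch^k$.

For $d\ge2$ we also have $\|(\eta_y,\eta_p)\|_h\le Ch^k$. The traces on $\Sigma_0$
and $\Sigma_T$ involve only elements of the first kind. The terms
$\lambda_K\|\partial_t\eta_y\|_K^2$ on elements of the first two kinds are covered by
the estimates above. Those of the third kind contribute at most
\[
 Ch^{2\gamma}\int_{\{r\le Ch^\gamma\}}r^{2\alpha_0-4}\,\mathrm dQ
 \le Ch^{\gamma(2\alpha_0+d)}\le Ch^{2k}.
\]
The triangle inequality, the Friedrichs inequality and \eqref{eq:N} now give the
first main result.

\begin{theorem}\label{th:upper}
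Fix $\varrho>0$ and $k\ge1$. Assume (A) and (B), and let $y_d$ be piecewise smooth.
Let $(\T_h)$ be $\gamma$-graded with \eqref{eq:gamma}, and let \eqref{eq:lambda}
hold. Then, for all sufficiently small $h$, the scheme \eqref{eq:fem} has a unique
solution, and
\[
 \|\nabla_x(y-y_h)\|_Q+\|\nabla_x(p-p_h)\|_Q+\|u-u_h\|_Q\le Ch^k\le C'N^{-k/(d+1)},
\]
with $C,C'$ independent of $h$. If $d\ge2$, then also
$\|(y-y_h,p-p_h)\|_h\le Ch^k$.
\end{theorem}

In particular, the theorem covers the discontinuous target of \cite{LS21} for every
$k$, with no assumption on the solution.

\section{Lower Bounds on Shape-Regular Meshes}
We call a triangulation $\T$ \emph{$\sigma$-regular} if, for each $K\in\T$, there is
$h_K>0$ with
\[
 |Dx_K|\le h_K,\qquad|(Dx_K)^{-1}|\le\sigma/h_K,\qquad|D^2x_K|\le\sigma h_K^2 .
\]
This includes shape-regular straight meshes and regular curved meshes in the sense of
\cite{CR}, with arbitrary local refinement, fitted to $\Gamma$ or not. We put
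$h_{\min}=\min_Kh_K$ and
\[
 E(w,\T)=\inf_{v\in V(\T)}\|\nabla_x(w-v)\|_Q .
\]
The obstruction is geometric: resolving a set of width $s$ and duration $s^2$ in time
takes about $s^{-d}$ shape-regular elements.

\begin{lemma}\label{lem:count}
Let $w\in L_2(0,T;H^1_0(\Omega))$ be continuous at a point of $Q$, taken as the
origin, and let $0<\alpha\le1$. Suppose that
$s^{1-\alpha}(\nabla_xw)\circ\delta_s\to G$ as $s\to0$, in $L_2$ of a neighborhood of
a segment $\{x_0\}\times I$. Suppose also that $G$ is continuous there, and that
$G(x_0,\cdot)$ is not a polynomial on any subinterval of $I$. Then, for all $k$ and
$\sigma$, there is $c>0$ such that every $\sigma$-regular triangulation satisfies
\begin{equation}\label{eq:lower}
 E(w,\T)\ge c\max\bigl\{N^{-1/2-\alpha/d},\ h_{\min}^{\alpha/2+d/4}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $I=[t_0-\tau,t_0+\tau]$ and $g=G(x_0,\cdot)$. Let $\dist(\cdot)$ denote the
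distance to $\mathbb P_{k-1}^d$ in $L_2(\hat K)^d$. The affine functions
$l:\hat K\to I$ with $\tau/\sigma\le|\nabla l|\le\tau$ form a compact set
$\mathcal L$. Hence $c_0=\min_{l\in\mathcal L}\dist(g\circ l)>0$. Choose a ball $B_0$
around $x_0$ so small that $D=B_0\times I$ lies in the given neighborhood and
$|\hat K|^{1/2}|G(x,t)-g(t)|\le c_0/4$ on $D$. Put $D_s=\delta_sD$ and
$G_s=s^{\alpha-1}G\circ\delta_{1/s}$. The assumptions give
\begin{equation}\label{eq:small}
 \|\nabla_xw-G_s\|_{D_s}+\|w-w(0)\|_{D_s}=o(s^{\alpha+d/2}).
\end{equation}

For small $s$, the set $D_s$ contains at least $c_1s^{-d}$ disjoint closed Euclidean
balls of radius $\tau s^2$. Call such a ball good if its center lies in an element
with $h_K\ge\tau s^2$. Any other element has diameter less than $\tau s^2$ and
contains at most one center. So at least $c_1s^{-d}/2$ balls are good, provided that
\begin{equation}\label{eq:choice}
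 2N\le c_1s^{-d}\qquad\text{or}\qquad\tau s^2\le h_{\min}.
\end{equation}
For a good ball with center $x_K(\hat z)$, define
$F(\zeta)=x_K(\hat z+\tau s^2h_K^{-1}(\zeta-\hat z))$ on $\hat K$. Then $F(\hat K)$
lies in $K$ and in the ball, and
\[
 |DF|\le\tau s^2,\qquad|(DF)^{-1}|\le\sigma/(\tau s^2),\qquad
 |D^2F|\le\sigma\tau^2s^4 .
\]
The time component of $s^{-2}F$ differs by $O(s^2)$ from its linearization at
$\hat z$, which belongs to $\mathcal L$. Thus
$\dist(G_s\circ F)\ge c_0s^{\alpha-1}/2$ for small $s$.

Let $v\in V(\T)$. Then $\hat v=v\circ F-w(0)\in\mathbb P_k$ and
$(\nabla v)\circ F=(DF)^{-\top}\nabla\hat v$. The matrix $(DF)^{-1}$ differs by at most
$\sigma^3$ from its value at $\hat z$. Hence
$\dist((\nabla_xv)\circ F)\le C\|\nabla\hat v\|_{\hat K}\le C\|\hat v\|_{\hat K}$, and
\[
 c_0s^{\alpha-1}/2\le\|(G_s-\nabla_xv)\circ F\|_{\hat K}+C\|\hat v\|_{\hat K}.
\]
We square, use $|\det DF|\simeq s^{2d+2}$, and sum over the good balls. With
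\eqref{eq:small} and the Friedrichs inequality, this gives
\[
 cs^{\alpha+d/2}\le\|G_s-\nabla_xv\|_{D_s}+\|v-w(0)\|_{D_s}
 \le o(s^{\alpha+d/2})+C\|\nabla_x(w-v)\|_Q .
\]
The constants and the $o$-term do not depend on $\T$ or $v$. It remains to take for
$s$ a small fixed multiple of the bounded quantity
$\max\{N^{-1/d},h_{\min}^{1/2}\}$, so that \eqref{eq:choice} holds.
\end{proof}

We say that a property holds for \emph{generic} elements of $L_6(Q)$ if it holds
outside a proper closed linear subspace. Such a subspace cannot contain
$C_0^\infty(Q)$, so the property also holds for all functions in $C_0^\infty(Q)$
outside a proper subspace.

Generic properties pass from the single equations to the optimality system. Indeed,
$J(y,u)\le J(0,0)$ and (K1) show that the linear maps $y_d\mapsto u$ and
$y_d\mapsto y-y_d$ are bounded on $L_6(Q)$. The first has dense range, since every
$u\in C_0^\infty(Q\setminus\Gamma)$ is the optimal control for
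$y_d=Su+\varrho(-\partial_t+L)u$. The second is onto, since $y-y_d=f$ for
$y_d=-f-\varrho^{-1}SS^*f$. Under both maps, the preimage of a proper closed subspace
is therefore a proper closed subspace. It suffices to study $v=Sf$ for generic
$f\in L_6(Q)$.

\subsection{Appearing or Vanishing Inclusion}
Let $D_x^2\varphi$ be definite and $\nu_+\ne\nu_-$ at a critical point. Locally,
$\Gamma$ is a graph $t=\phi(x)+O(|x|^3)$ with a definite quadratic form $\phi$. We
assume that $\phi$ is positive. If it is negative, we reverse time and apply the
argument to $p$ instead of $y$.

Near the origin, $\nu$ is smooth for $t<0$. By (K3), $g_f=\nabla_xv(0,0-)$ is a
bounded linear function of $f\in L_6(Q)$. It is not identically zero: take
$f=1_{\{t<0\}}(\partial_t+L)w$, where $w$ is smooth, has small support, and equals
$x_1$ near the origin. So $g_f\ne0$ for generic $f$, and we fix such an $f$.

Let $\chi(x)$ be a cut-off function with small support that equals one near $0$. On
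$\R^d\times(0,1)$, consider $v_s=s^{-1}(\chi(v-v(0)))\circ\delta_s$. We use $L_2$
norms with the weight $e^{-|x|}$. The function $v_s$ solves the equation with the
coefficient $\nu\circ\delta_s$, and its right-hand side tends to zero. Indeed, the
part coming from $\chi f$ is $O(s^{1-(d+2)/6})$, and the terms with derivatives of
$\chi$ are supported in $|x|\ge c/s$, where the weight is exponentially small. By (K3)
and dominated convergence, $v_s(\cdot,0)\to g_f\cdot x$. Moreover, $\nu\circ\delta_s$
tends almost everywhere to a coefficient $\nu_0$, which takes the two values
$\nu_\pm(0)$ on the two sides of $t=\phi(x)$.

Let $Y$ be the solution of $\partial_tY=\dv_x(\nu_0\nabla_xY)$,
$Y(\cdot,0)=g_f\cdot x$, in the weighted energy space. The equation for $v_s-Y$ has
the additional source $\dv_x((\nu\circ\delta_s-\nu_0)\nabla_xY)$. The weighted energy
inequality and dominated convergence give $v_s\to Y$ and $\nabla_xv_s\to\nabla_xY$.
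Since $v_{ss'}=s^{-1}v_{s'}\circ\delta_s$, the limit is self-similar, that is,
$Y=\sqrt t\,U(x/\sqrt t)$ with
\begin{equation}\label{eq:profile}
 -2\dv(\nu_0(\xi,1)\nabla U)-\xi\cdot\nabla U+U=0\qquad\text{in }\R^d .
\end{equation}
In particular, $U$ is real analytic in $\{\phi>1\}$.

Suppose that $\nabla U=g_f$ throughout $\{\phi>1\}$. Then $U=g_f\cdot\xi$ there, by
\eqref{eq:profile}. Thus $U-g_f\cdot\xi$ lies in $H^1_0(\{\phi<1\})$ and solves
\eqref{eq:profile} in this ellipsoid. Testing with this function shows that it
vanishes. But $g_f\cdot\xi$ does not solve \eqref{eq:profile} in $\R^d$, because
$\nu_0$ jumps and $g_f\ne0$.

Hence $\nabla U(x_0)\ne g_f$ for some $x_0$ with $\phi(x_0)>1$. The function
$t\mapsto\nabla_xY(x_0,t)-g_f$ is analytic on $(0,1]$ and not identically zero. It
vanishes to infinite order at $t=0$, because $Y$, extended by $g_f\cdot x$ to $t<0$,
solves a heat equation with constant coefficient near $(x_0,0)$. So it is not a
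polynomial on any interval. Lemma~\ref{lem:count} applies with $\alpha=1$ and
$G=\nabla_xY$, and we obtain the second main result.

\begin{theorem}\label{th:birth}
Assume (A), and let $D_x^2\varphi$ be definite and $\nu_+\ne\nu_-$ at some critical
point. Then, for generic $y_d\in L_6(Q)$ and all $k$ and $\sigma$, there is $c>0$ such
that every $\sigma$-regular triangulation satisfies
\[
 E(y,\T)+E(p,\T)\ge c\max\bigl\{N^{-1/2-1/d},\ h_{\min}^{1/2+d/4}\bigr\}.
\]
In particular, the full rate cannot be attained on such meshes if $k\ge4$.
\end{theorem}

\subsection{Space-Time Ball}
Now let $Q_-\Subset Q$ be a Euclidean ball of radius $R$, and let $\nu_-<\nu_+$ be
constants. We place the origin at the top of the ball. For $-R<t<0$, the inclusion has
the radius $a(t)=(-2Rt-t^2)^{1/2}$. On $\R^d$, define
\[
 \mu(\xi)=\begin{cases}\mu_-=\nu_-/R,&|\xi|<1,\\ \mu_+=\nu_+/R,&|\xi|\ge1,\end{cases}
 \qquad\omega(\xi)=\exp\frac{1-|\xi|^2}{2\mu(\xi)} .
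\]
The weight $\omega$ is continuous, and $\mu\nabla\omega=-\xi\omega$. Let $H$ and
$\mathcal V$ be the spaces $L_2(\R^d)$ and $H^1(\R^d)$ with this weight. As $\omega$
is comparable to a Gaussian, we have $\||\xi|V\|_H\le C\|V\|_{\mathcal V}$, and
$\mathcal V$ is compactly embedded in $H$. Hence the forms
\[
 \mathfrak a(V,W)=\int\mu\nabla V\cdot\nabla W\,\omega,\qquad
 \mathfrak b(V,W)=\int\mu\nabla V\cdot\nabla(\omega W)
\]
are bounded on $\mathcal V$, and $\mathfrak a$ has discrete spectrum. With the weighted
mean $\bar V$ of $V$, its first positive eigenvalue is
\begin{equation}\label{eq:alpha}
 \alpha=\min_{V\in\mathcal V,\ V\ne\bar V}\ \mathfrak a(V,V)\big/\|V-\bar V\|_H^2 .
\end{equation}
Let $\Pi$ be the $H$-orthogonal projection onto the corresponding eigenspace.
Integration by parts gives
\[
 \int\xi_1^2\,\omega=-\int\mu\,\xi_1\partial_1\omega
 =\int\mu\,\omega+(\mu_+-\mu_-)\int_{|\xi|=1}\xi_1^2>\mathfrak a(\xi_1,\xi_1),
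\]
so $0<\alpha<1$. For small $\mu_-$, let $V$ be zero for $|\xi|\le1-\mu_-$, one for
$|\xi|\ge1$, and linear in $|\xi|$ in between. In the layer, $\omega\le\mathrm e$, so
$\mathfrak a(V,V)\le C(d)$. The weighted measures of $\{V=0\}$ and $\{V=1\}$ tend to
infinity as $\mu_-\to0$ and $\mu_+\to\infty$. Then so does $\|V-\bar V\|_H$, and
therefore $\alpha\to0$.

Let $v=Sf$ with $f\in L_6(Q)$, and let $\chi\in C_0^\infty(\Omega)$ equal one near
$\{|x|\le R\}$. Put $\theta=-\log a(t)$ and $V(\xi,\theta)=(\chi v)(a(t)\xi,t)$. Since
$\mathrm d\theta/\mathrm dt=(R+t)/a^2$, the equation becomes
\[
 \partial_\theta V+\xi\cdot\nabla V-(1+\beta)\dv(\mu\nabla V)=F,\qquad
 \beta=\frac{-t}{R+t}=O(\mathrm e^{-2\theta}),
\]
where $F=a^2(R+t)^{-1}[(\partial_t+L)(\chi v)](a\xi,t)$. Equivalently,
\begin{equation}\label{eq:sim}
 \langle\partial_\theta V,\Psi\rangle+\mathfrak a(V,\Psi)+\beta\,\mathfrak b(V,\Psi)
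 =(F,\Psi)_H\qquad\forall\Psi\in\mathcal V .
\end{equation}
For large $n$ we have $\|F\|_{L_2(n,n+1;H)}\le C\mathrm e^{-n}\|f\|_{L_6(Q)}$. Indeed,
the part coming from $\chi f$ scales like $a^{2-(d+2)/6}\le a$, and the other terms
are supported in $|\xi|\ge R/a$.

For a large $\theta_1$, set $W=\mathrm e^{\alpha(\theta-\theta_1)}(V-\bar V)$ and
$\tilde F=\mathrm e^{\alpha(\theta-\theta_1)}F$. Since $\alpha<1$, the number
$M_F=\|\tilde F\|_{L_1(\theta_1,\infty;H)}$ is finite. Put $M=\|W(\theta_1)\|_H+M_F$.
The gap in the spectrum above $\alpha$ gives
\[
 \mathfrak d(W):=\mathfrak a(W,W)-\alpha\|W\|_H^2\ge c\|W-\Pi W\|_{\mathcal V}^2 .
\]
Testing \eqref{eq:sim} with $W$ and with the eigenfunctions for $\alpha$, we obtain
\begin{align*}
 \tfrac12\partial_\theta\|W\|_H^2+\mathfrak d(W)
 &\le\|\tilde F\|_H\|W\|_H+C\beta\bigl(\mathfrak d(W)+\|W\|_H^2\bigr),\\
 \|\partial_\theta\Pi W\|_H&\le\|\tilde F\|_H+C\beta\|W\|_{\mathcal V}.
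\end{align*}
If $\theta_1$ is so large that $C\beta\le1/2$ for $\theta\ge\theta_1$, then Gronwall's
lemma yields $\sup\|W\|_H^2+\int_{\theta_1}^\infty\mathfrak d(W)\le CM^2$. Hence
$\Pi W$ has a limit $W_\infty$, and
\begin{equation}\label{eq:limit}
 \|W_\infty-\Pi W(\theta_1)\|_H\le M_F+C\mathrm e^{-2\theta_1}M,
\end{equation}
with $C$ independent of $\theta_1$. The element $U_f=\mathrm e^{\alpha\theta_1}W_\infty$
of the eigenspace depends linearly and continuously on $f$. It is characterized by
\begin{equation}\label{eq:conv}
 \int_n^{n+1}\|\mathrm e^{\alpha\theta}\nabla V-\nabla U_f\|_H^2\,\mathrm d\theta
 \longrightarrow0\qquad(n\to\infty),
\end{equation}
and so it depends only on the values of $v$ near the origin.

We show that $U_f\ne0$ for some $f$. Fix $V_1\in C_0^\infty(\R^d)$ with $\Pi V_1\ne0$.
Let $t_1<0$ be the time corresponding to $\theta_1$, and let $w$ solve
$\partial_tw+Lw=0$ in $\R^d\times(t_1,\infty)$ with $w(x,t_1)=V_1(x/a(t_1))$. The
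argument above applies to $w$ in place of $\chi v$, with $F=0$. By \eqref{eq:limit},
its limit $W_\infty$ is nonzero if $\theta_1$ is large. Let $\vartheta(t)$ be smooth,
zero for $t\le3t_1/4$ and one for $t\ge t_1/2$. Then $\vartheta\chi w=Sf$ with the
bounded function
\[
 f=\vartheta'\chi w-\nu_+\vartheta\,(2\nabla_x\chi\cdot\nabla_xw+w\Delta_x\chi),
\]
and $Sf=w$ near the origin. So $U_f\ne0$ for this $f$, and hence for generic $f$.

Fix $f$ with $U=U_f\ne0$. In the unit ball, $-\mu_-\Delta U+\xi\cdot\nabla U=\alpha U$,
so $U$ is analytic there. It is not harmonic there. Otherwise
$\xi\cdot\nabla U=\alpha U$, and the Taylor series of $U$ at $0$ would vanish, because
$\alpha$ is not an integer. Then $U=0$ in the unit ball, so $U$ would solve
$-\mu_+\Delta U+\xi\cdot\nabla U=\alpha U$ in all of $\R^d$ and vanish by analyticity.

As $s\to0$, we have $a(s^2t)/s\to b(t)=(-2Rt)^{1/2}$. Thus \eqref{eq:conv} gives
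\[
 s^{1-\alpha}(\nabla_xv)\circ\delta_s\ \longrightarrow\
 G(x,t)=b(t)^{\alpha-1}\nabla U(x/b(t))
\]
locally in $L_2$ on the set $P=\{t<0,\ |x|<b(t)\}$. Choose $|x_0|<1$ with
$\nabla U(x_0)\ne0$. On $t\le-1/(2R)$, the function $G(x_0,\cdot)$ is analytic, is not
identically zero, and tends to zero as $t\to-\infty$. So it is not a polynomial on any
interval, and Lemma~\ref{lem:count} applies.

Finally, $s^{2-\alpha}(\Delta_xv)\circ\delta_s\to\dv_xG\ne0$ in the sense of
distributions on $P$. Hence, for a suitable $D\Subset P$ and small $s$,
\[
 \|Lv\|_{\delta_sD}\ge cs^{\alpha-1+d/2}.
\]
If $d=1$ and $\alpha\le1/2$, this does not tend to zero, and so $Lv\notin L_2(Q)$. We
summarize these findings.

\begin{theorem}\label{th:ball}
Let $Q_-\Subset Q$ be a ball, and let $\nu_-<\nu_+$ be constants. The number $\alpha$
in \eqref{eq:alpha} lies in $(0,1)$, and it tends to zero as $\nu_-\to0$ and
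$\nu_+\to\infty$. For generic $y_d\in L_6(Q)$ and all $k$ and $\sigma$, there is $c>0$
such that the optimal state satisfies
\[
 E(y,\T)\ge c\max\bigl\{N^{-1/2-\alpha/d},\ h_{\min}^{\alpha/2+d/4}\bigr\}
\]
on every $\sigma$-regular triangulation. If $d=1$ and $\alpha\le1/2$, then, for the
same targets, neither $\partial_ty$ nor $Ly$ belongs to $L_2(Q)$.
\end{theorem}

Take, for example, $Q=(0,1)^3$, the ball of \cite{LS21}, and a generic target in
$C_0^\infty(Q)$. For any $\nu_-<\nu_+$, the order in $h$ on quasi-uniform meshes is at
most $(1+\alpha)/2<1$, for every degree. No shape-regular refinement restores the full
rate of cubic elements, and for $\alpha<1/3$ the same is true of quadratic elements.
For the same problem, (B) holds, and Theorem~\ref{th:upper} gives the full rate for
every $k$ with $\gamma=k$.

The last statement of Theorem~\ref{th:ball} shows that pointwise bounded variation in
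time does not imply maximal regularity. For the state equation this carries over to
$d\ge2$: on a box, keep the one-dimensional coefficient $\nu(x_1,t)$ and multiply the
solution by a cut-off function in $x_2,\dots,x_d$. The resulting interface violates
(A), in agreement with Theorem~\ref{th:reg}.

\section{Conclusions}
A smooth space-time interface can produce a singular state or adjoint state where its
time slices change topology. When an inclusion with a different coefficient appears or
vanishes, this limits the convergence rate on all shape-regular meshes for generic
targets, with an exponent that does not depend on the polynomial degree. For
nondegenerate changes of topology, piecewise smooth data, and solutions that are
regular near $\partial Q$, parabolic grading removes the limit. The time-upwind scheme
then has its full rate for every degree, and for $d\ge2$ the grading exponent depends
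only on $k$ and $d$.

The analysis assumes exactly fitted elements and exact integration, and its constants
depend on $\varrho$, $\nu$ and $k$. We have not shown that the exponents in the lower
bounds are attained, and we report no computations.

\end{document}
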